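# On the Exact Minimization of Polyhedral Measures of Convex Constraint Violation by Quasi-Polynomially Many Smooth Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $f(x)+h(c(x))$ over a convex set in $\mathbb R^n$. Here $c$ has $m$ components, $h$ is the support function of a rational polytope $\Lambda$, and $f+\lambda^Tc$ is convex for every $\lambda\in\Lambda$. The polytope is known only through a linear optimization oracle and a bound $b$ on the encoding length of its vertices. We assume an exact solver for finite minimax subproblems, which have $n+1$ variables and are as smooth as $f$ and $c$.

We give a deterministic algorithm that finds an exact minimizer with $b^{O(\log N)}$ subproblems, where $N=\min\{n,m\}+3$. Up to a factor polynomial in $n$, the same bound covers the size of the subproblems and all other work in the real-number model. It is independent of $f$ and $c$, and it needs no rank condition or constraint qualification. For the sum of the violations of convex inequalities, $O(m\log m)$ subproblems with $m+1$ constraints suffice. Linear programming over $\Lambda$ with $n$ arbitrary real side constraints reduces to $b^{O(\log N)}$ explicit linear programs.

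**Keywords** feasibility restoration, composite optimization, finite termination, column generation, Radon point.

## 1 Introduction

A standard way to treat a possibly inconsistent system

$$c_i(x)\le 0,\qquad i=1,2,\ldots,m, \tag{1.1}$$

is to minimize the violation $\sum_i\max\{0,c_i(x)\}$. Chin [2] objects that the usual methods for doing so require either a non-smooth solver or many slack variables. He works instead with smooth problems in the original variables, minimizing the sum of the violated constraints subject to the satisfied ones. A solution of such a problem need not minimize the violation. For $c_1=x$ and $c_2=2(1-x)$, the point $x=0$ solves the associated smooth problem, whereas the violation is least at $x=1$.

This raises the question that we study. Can the non-smooth problem be reduced *exactly* to smooth problems without slack variables, with an effort independent of the degeneracy and scaling of the constraints? We ask this for the polyhedral composite problems of Fletcher [9],

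$$H\qquad \underset{x\in X}{\text{minimize}}\quad F(x)=f(x)+h(c(x)),\qquad h(y)=\max_{\lambda\in\Lambda}\lambda^Ty,$$

in the case where $X$ is convex and the Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$ is convex in $x$ for each $\lambda\in\Lambda$. The sum of violations has $\Lambda=[0,1]^m$. The S$\ell_1$QP subproblem with a positive semidefinite Hessian is another instance, even when (1.1) is not convex. So is the Lagrangian dual of a combinatorial problem with $n$ side constraints. In this last case a formulation with polynomially many slack variables and constraints may not exist (Rothvoss [18]).

For a finite set $Q\subset\Lambda$, our subproblem is

$$S(Q)\qquad \underset{x\in X,\ t\in\mathbb R}{\text{minimize}}\quad t\qquad\text{subject to}\quad \mathcal L(x,\lambda)\le t,\quad \lambda\in Q .$$

Kelley's method [14] and column generation [7] use these subproblems. They terminate finitely, but the evident bound is the number of vertices of $\Lambda$. Polynomial bounds of ellipsoid type [12] depend on the accuracy or on the encoding length of $c$. The exact method of Dadush, Végh and Zambelli [6] for linear programs given by an oracle depends on a condition number of the constraint matrix.

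Bounds independent of the data are known in special cases. Frank and Tardos [10] settle the case $n=0$, which is the evaluation of $h$ at a real vector. For affine $f$ and $c$, Cohen and Megiddo [5] and Norton, Plotkin and Tardos [17] obtain polynomial bounds for fixed $n$ from a suitable algorithm for evaluating $h$. In general the exponent of those bounds grows at least linearly with $n$. The implicit linear programming technique of Chan, Har-Peled and Jones [1] also concerns fixed dimension.

Clarkson's algorithm [3], applied to the vertices of $\Lambda$, needs only polynomially many subproblems. However, it keeps a weight for every vertex, so the work between subproblems is exponential. Strongly polynomial algorithms have recently been announced for linear programs whose constraints are listed explicitly (see [21]).

Our main result, Theorem 2, reduces the exponent to $O(\log N)$ for every rational polytope given by an oracle, and it allows nonlinear $f$ and $c$. The bound is polynomial for fixed $n$ and quasi-polynomial in general. It counts all the work outside the exact subproblem solver. We know of no earlier quasi-polynomial bound of this kind, even for affine $f$ and $c$. For $\Lambda=[0,1]^m$, Theorem 1 gives a polynomial bound by a simpler method, related to BOXSTEP [16].

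The general algorithm uses iterated Radon points. That they square a failure probability was exploited by Clarkson et al. [4] and by Kamp et al. [13]. Conditioning later calls on the errors of earlier ones follows the recursive boosting of Schapire [19]. The main new ingredient is a measure spread over all faces of $\Lambda$. Each vertex has mass one, which gives exact termination. At the same time, nearly all the mass of any region that the algorithm meets lies on one computable chain of faces.

We now fix some notation. Let $F^*=\inf_XF$ and $N=\min\{n,m\}+3$. A *trial point* is a pair $u=(x,t)$ with $x\in X$ and $t\le F^*$. Its *violation set* is

$$\mathcal V(u)=\{\lambda\in\mathbb R^m:\ \mathcal L(x,\lambda)>t\}.$$

A solution of $S(Q)$ is a trial point whose violation set misses $\operatorname{conv}Q$. Convex combinations of trial points are trial points. If $\mathcal V(u)$ contains no vertex of $\Lambda$, then $F(x)\le t\le F^*$, and so $x$ solves Problem $H$. Faces are nonempty, balls and volumes are relative to the affine hull in question, and "polynomial" means polynomial in $b$ unless stated otherwise.

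## 2 Algorithmic Description

We begin with $\Lambda=[0,1]^m$. The algorithm searches for an optimal multiplier by Vaidya's cutting plane method [20]. A query outside the cube is answered with a violated bound.

**Sum of Violations Algorithm**

Set $\eta=1/(4m)$.

**Step 1** Obtain the next query $z\in[0,1]^m$ from the cutting plane method.

**Step 2** Set $s_i=1$ if $z_i\le\frac12$, and $s_i=-1$ otherwise. Let $a$ be the projection of $z-\eta s$ onto the cube.

**Step 3** Find $(x,t)$ by solving $S(Q)$ with $Q=\{a,\ a+\frac12s_1e_1,\ldots,a+\frac12s_me_m\}$.

**Step 4** Set $w_i=0$ if $a_i\in\{0,1\}$ and $s_ic_i(x)\le0$. Set $w_i=c_i(x)$ otherwise.

**Step 5** **If** $w=0$ **Then** STOP. **Else** supply the cut $w^T(\lambda-z)\ge0$ and go to Step 1.

The algorithm for a general polytope requires three definitions.

*Radon points.* Let $u_s=(x_s,t_s)$, $s=1,\ldots,N$, be trial points. Put $p_s=u_s$ if $n\le m$, and $p_s=(c(x_s),f(x_s)-t_s)$ otherwise. These $N$ vectors lie in $\mathbb R^{N-2}$, so they are affinely dependent. Gaussian elimination gives disjoint sets $I,J$ and weights $\xi_s\ge0$, summing to one on each set, such that $\sum_I\xi_sp_s=\sum_J\xi_sp_s$. The *Radon point* of $u_1,\ldots,u_N$ is $\sum_I\xi_su_s$.

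*Pieces and cuts.* A *piece* is a nonempty polytope $Z\subset\Lambda$, together with a Euclidean distance on $\operatorname{aff}Z$ and a tolerance $\tau>0$. We require that every point of $\operatorname{aff}Z$ within distance $\tau$ of $Z$ belongs to $\Lambda$.

Let $D_Z(z,u)$ be the distance from $z$ to $\mathcal V(u)\cap\operatorname{aff}Z$, with value $+\infty$ if that set is empty. For each integer $k\ge0$, a fixed rounding rule, described in Section 3, gives a subset $K^Z_k(u)$ of $\Lambda\cap\operatorname{aff}Z$ defined by one rational linear inequality. For $z\in\Lambda\cap\operatorname{aff}Z$ it satisfies

$$D_Z(z,u)\le2^{-k-1}\tau\ \Longrightarrow\ z\in K^Z_k(u)\ \Longrightarrow\ D_Z(z,u)<2^{-k}\tau. \tag{2.1}$$

A *layout* is a formal disjoint union of finitely many pieces. The *cut* $C_k(u)$ is the subset of the layout whose part in each piece $Z$ is $Z\cap K^Z_k(u)$. A *region* is the intersection of the layout, or of one piece, with some cuts. It is stored by recording the pairs $(u,k)$.

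*Spanning simplices.* A *spanning simplex* of a polytope $U$ has $\dim U+1$ affinely independent vertices of $U$ as its vertices, and gives every point of $U$ barycentric coordinates in $[-2,2]$.

The following recursion is used twice, with different layouts and different *base routines*. A base routine takes a list of regions and returns a trial point.

**Procedure Amplify$(k,\mathcal R)$**

**Step 1** **If** $k=0$ **Then** return the result of the base routine on the list $\mathcal R$.

**Step 2** For $j=1,\ldots,N$, compute
$$u_j=\text{Amplify}\big(k-1,\ \mathcal R\cup\{R\cap C_{k-1}(u_i):R\in\mathcal R,\ i<j\}\big).$$

**Step 3** Return the Radon point of $u_1,\ldots,u_N$.

The first use makes the violation set miss almost all of each of several polytopes at once. Put

$$\theta=\frac1{4mN^2},\qquad \bar\tau=\frac{\theta}{4(m+1)^2},\qquad L_0=\Big\lceil\log_2\big(4m\bar\tau^{-2}\log_2(2N^2)\big)\Big\rceil .$$

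**Procedure Shrink$(\mathcal U)$**

Given a list $\mathcal U$ of nonempty polytopes contained in $\Lambda$.

**Step 1** For each $U\in\mathcal U$, find a spanning simplex, with vertices $v_0,\ldots,v_d$ and centroid $p_U$. Form the piece $Z_U=(1-\theta)U+\theta p_U$. Give it the tolerance $\bar\tau$ and the distance in which the vectors $v_i-v_0$, $i\ge1$, are orthonormal.

**Step 2** Return Amplify$(L_0,\{Z_U:U\in\mathcal U\})$, using the following base routine.

- For each nonempty listed region $R\subset Z_U$, find a rational point $z\in R$ within distance $2\bar\tau$ of the point of $R$ nearest to $v_0$.
- Let $Q$ consist of all the resulting points $z+\theta(v_i-p_U)$, $i=0,\ldots,d$, and one fixed vertex of $\Lambda$. Return a solution of $S(Q)$.

The second layout has one piece for every face of $\Lambda$. It is never listed. For each face $G$, let $\Delta_G$ be a spanning simplex and $z_G$ its centroid. We compute $\Delta_G$ deterministically from the reduced row echelon description of $\operatorname{aff}G$, so that it depends only on $G$. Choose $\Gamma=2^g$, with $g\ge10m$ an integer, such that

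- **(G1)** $\Lambda$ has at most $\Gamma$ faces and diameter at most $\Gamma$;
- **(G2)** each $\Delta_G$ contains the ball of radius $1/\Gamma$ about $z_G$;
- **(G3)** $\operatorname{dist}(z_G,\operatorname{aff}E)\ge1/\Gamma$ whenever $G$ and $E$ are faces with $G\not\subset E$.

The piece of a face $G$ of dimension $d$ has the ordinary Euclidean distance, and is defined by

$$Z_G=(1-\delta_d)G+\delta_dz_G,\qquad \delta_d=\Gamma^{-5d},\qquad \tau_d=8^{d-m}\Gamma^{-5m-3}.$$

By (G2), every point of $\operatorname{aff}G$ within $\delta_d/\Gamma$ of $Z_G$ lies in $G$. Hence $\tau_d$ is an admissible tolerance. We write $\mathcal Z$ for this layout, and $R_G$ for the part of a region $R$ in $Z_G$.

**Procedure Chain$(R)$**

Given a region $R=\mathcal Z\cap\bigcap_iC_{k_i}(u_i)$, set $G=\Lambda$.

**Step 1** Append $G$ to the chain and set $d=\dim G$. **If** $d=0$ **Then** STOP.

**Step 2** Set $Y=G\cap\bigcap_iK^{Z_G}_{k_i+2}(u_i)$. **If** $Y=\emptyset$ **Then** STOP.

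**Step 3** Let $y$ be the centroid of a spanning simplex of $Y$. Form the points $y+2\Gamma^2\delta_d(v-z_G)$, where $v$ runs over the vertices of $\Delta_G$. **If** they all lie in $G$ **Then** STOP.

**Step 4** Find a facet $E$ of $G$ whose inequality is violated by one of these points. Set $G:=E$ and go to Step 1.

Finally, put $\sigma=\Gamma^{-5m-2}$ and $L_1=\big\lceil\log_2\big((m+1)(6m^2+6m+2)g\big)\big\rceil$.

**Main Algorithm**

Return Amplify$(L_1,\{\mathcal Z\})$, using the following base routine.

- Compute Chain$(R)$ for every listed region $R$.
- Let $\mathcal U$ consist of the polytopes $R_G+\sigma(G-G)$, where $R$ is listed, $G$ is in its chain and $R_G\ne\emptyset$. Return Shrink$(\mathcal U)$.

## 3 Global Convergence

We show that both algorithms terminate at an exact global minimizer.

**Standard Assumptions**

**(A1)** The set $X$ is nonempty and convex, and $\mathcal L(\cdot,\lambda)$ is finite and convex on $X$ for every $\lambda\in\Lambda$.

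**(A2)** The set $\Lambda$ is a nonempty polytope with rational vertices of encoding length at most $b$, where $b\ge m+1$ is known. A deterministic oracle returns a vertex maximizing any given rational linear function.

**(A3)** For every finite nonempty $Q\subset\Lambda$, a solver returns an exact solution of $S(Q)$. The functions $f$ and $c$ can be evaluated exactly.

An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of $f$ and $c$, or a call to the oracle in (A2).

**Remark** The following facts account for the auxiliary computations.

1. For polytopes with a known bound on the encoding length of their vertices or defining inequalities, linear optimization and separation are equivalent in oracle-polynomial time. Either can be used to decide emptiness, and to find the affine hull and a maximal affinely independent set of vertices. Either also yields a facet violated by a given exterior point of the affine hull [12, Sections 6.4–6.5]. Every polytope in Section 2 is obtained from a face of $\Lambda$ by a bounded number of homotheties, Minkowski sums and intersections with polynomially many halfspaces, all of polynomial encoding length. So these tasks have polynomial cost.

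2. A spanning simplex is found by the exchange procedure of Lenstra [15]. While some vertex has a barycentric coordinate outside $[-2,2]$, exchange it with the corresponding vertex of the simplex. Each exchange more than doubles the volume, so there are only polynomially many.

3. The radii and distances in (G2) and (G3) are positive, and their squares are rational numbers of polynomial encoding length. For (G3), positivity holds because $z_G$ is in the relative interior of $G$ and $\Lambda\cap\operatorname{aff}E=E$. Each face is determined by at most $m+1$ vertices. Hence $g$ can be taken to be a fixed polynomial in $b$. It follows that $L_0,L_1=O(\log b)$. Also $L_1\le g$, because $(m+1)(6m^2+6m+2)g\le28m^3g\le2^g$ when $g\ge10m$.

4. The rounding rule is as follows. If $\mathcal L(x,\cdot)-t$ is constant on $\operatorname{aff}Z$, take the whole set when it is positive and the empty set otherwise. If it is not constant, then $D_Z=\max\{0,\ell\}$, where $\ell$ is an affine signed distance. If the zero set of $\ell$ is farther from a fixed point of $Z$ than $\tau$ plus a bound on the diameter of $\Lambda\cap\operatorname{aff}Z$, one of the same two choices works. Otherwise the coefficients of $\ell$ are bounded by $2^{\mathrm{poly}(b)}$. Bisection then gives, at polynomial cost, a rational affine $\tilde\ell$ with $|\tilde\ell-\ell|<2^{-k-2}\tau$ on $\Lambda\cap\operatorname{aff}Z$. The inequality $\tilde\ell\le\frac34\,2^{-k}\tau$ satisfies (2.1).

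We first analyze the cube.

**Lemma 1** *Let the standard assumptions hold with $\Lambda=[0,1]^m$, and let $\lambda^*\in\Lambda$ satisfy $\mathcal L(\cdot,\lambda^*)\ge F^*$ on $X$. If $w=0$ in Step 5, then $x$ solves Problem $H$. In every case,*

$$w^T(\lambda^*-z)\ge\eta\|w\|_1. \tag{3.1}$$

**Proof** If $w=0$, then $a_ic_i(x)=\max\{0,c_i(x)\}$ for all $i$. Hence $F(x)=\mathcal L(x,a)\le t\le F^*$.

In general, let $M=\max\{0,\max_is_ic_i(x)\}$. The constraints of $S(Q)$ give

$$\mathcal L(x,a)+M/2\le t\le F^*\le\mathcal L(x,\lambda^*),$$

so $(\lambda^*-a)^Tc(x)\ge M/2$. The terms of this sum that Step 4 sets to zero are nonpositive. Therefore $w^T(\lambda^*-a)\ge M/2$.

Let $P$ be the sum of $|w_i|$ over the indices with $s_iw_i>0$. Then $P\le mM$, so $M/2\ge2\eta P$. For those indices, $w_i(a_i-z_i)\ge-\eta|w_i|$. If $s_iw_i<0$, then $a_i\notin\{0,1\}$, so $a_i-z_i=-\eta s_i$ and $w_i(a_i-z_i)=\eta|w_i|$. Adding these estimates gives

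$$w^T(\lambda^*-z)\ge2\eta P-\eta P+\eta(\|w\|_1-P)=\eta\|w\|_1 .$$

*q.e.d*

**Theorem 1** *Let the standard assumptions hold with $\Lambda=[0,1]^m$. Then the Sum of Violations Algorithm solves Problem $H$ exactly with $O(m\log m)$ subproblems, each having $|Q|=m+1$. The number of other operations is polynomial in $m$.*

**Proof** A multiplier $\lambda^*$ as in Lemma 1 exists by the minimax theorem [8], since $\Lambda$ is compact and $\mathcal L$ is convex in $x$ and affine in $\lambda$. Let $B$ be the set of $\lambda\in\Lambda$ with $\|\lambda-\lambda^*\|_\infty\le\eta/2$. It contains a ball of radius $\eta/4$.

If $w\ne0$, then (3.1) gives $w^T(\lambda-z)\ge\eta\|w\|_1/2>0$ on $B$. Thus every iteration that does not stop separates its query from $B$. Vaidya's method [20], applied to a convex subset of the unit cube that contains a ball of radius $\varepsilon$, queries a point of that set within $O(m\log(m/\varepsilon))$ iterations, each of polynomial cost. Hence the algorithm stops within $O(m\log m)$ iterations, and Lemma 1 shows that $x$ is optimal. *q.e.d*

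We turn to general polytopes. The standard assumptions hold in all the remaining lemmas.

**Lemma 2** *If $u$ is the Radon point of trial points $u_1,\ldots,u_N$, then in any layout*

$$C_{k+1}(u)\subset\bigcup_{i<j}C_k(u_i)\cap C_k(u_j).$$

**Proof** Write $u=(x,t)$. For $\lambda\in\Lambda$, (A1) gives

$$\mathcal L(x,\lambda)-t\le\sum_{s\in I}\xi_s\big(\mathcal L(x_s,\lambda)-t_s\big).$$

The same inequality holds with $J$ in place of $I$. For $n\le m$ this is because $u=\sum_J\xi_su_s$. For $n>m$ it is because the two right-hand sides are equal. Thus every point of $\Lambda\cap\mathcal V(u)$ lies in $\mathcal V(u_i)\cap\mathcal V(u_j)$ for some $i\in I$ and $j\in J$.

Now let $z\in C_{k+1}(u)$ belong to a piece $Z$. By (2.1), some $\lambda\in\mathcal V(u)\cap\operatorname{aff}Z$ is at distance less than $2^{-k-1}\tau$ from $z$. By the definition of a piece, $\lambda\in\Lambda$. Hence $D_Z(z,u_i)$ and $D_Z(z,u_j)$ are less than $2^{-k-1}\tau$ for two different indices, and (2.1) gives the result. *q.e.d*

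**Lemma 3** *Let $\mu$ be a nonnegative, monotone and subadditive function on finite unions of regions. Suppose that each call of the base routine returns a trial point $u$ with*

$$\mu(R\cap C_0(u))\le\frac{\mu(R)}{2N^2}\qquad\text{for every listed region }R. \tag{3.2}$$

*Then* Amplify$(k,\mathcal R)$ *returns a trial point $u$ with*

$$\mu(R\cap C_k(u))\le\varepsilon_k\,\mu(R)\quad\text{for all }R\in\mathcal R,\qquad\varepsilon_k=N^{-2}2^{-2^k}.$$

*It calls the base routine $N^k$ times, each time with at most $N^k|\mathcal R|$ regions.*

**Proof** We use induction on $k$. The case $k=0$ is (3.2). At level $k+1$, let $R\in\mathcal R$ and $i<j$. The list for $u_i$ contains $R$, and the list for $u_j$ contains $R\cap C_k(u_i)$. Therefore

$$\mu\big(R\cap C_k(u_i)\cap C_k(u_j)\big)\le\varepsilon_k^2\,\mu(R).$$

Lemma 2 and subadditivity give $\mu(R\cap C_{k+1}(u))\le N^2\varepsilon_k^2\mu(R)=\varepsilon_{k+1}\mu(R)$. Each level makes $N$ calls and lengthens the list by a factor of at most $N$. *q.e.d*

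**Lemma 4** *Procedure* Shrink *returns a trial point $u$ such that $\mathcal V(u)$ misses $(1-\theta)U+\theta p_U$ for every $U\in\mathcal U$. It solves $N^{L_0}$ subproblems, each with $|Q|\le1+(m+1)N^{L_0}|\mathcal U|$.*

**Proof** Work in the metric of a piece $Z_U$, with $v_0$ as the origin. Then $\|z\|^2\le4m$ on $U$, and the spanning simplex contains the ball of radius $(m+1)^{-2}$ about $p_U$.

If $z=(1-\theta)z'+\theta p_U$ with $z'\in U$, then $z+\theta(v_i-p_U)=(1-\theta)z'+\theta v_i\in U$. The convex hull of these points contains the ball of radius $4\bar\tau$ about $z$. This shows that $Z_U$ is a piece and that $Q\subset\Lambda$.

Define

$$\mu(A)=\sup_{z\in A}\,(2N^2)^{-\|z\|^2/\bar\tau^2},\qquad\mu(\emptyset)=0 .$$

This function is monotone and subadditive. Let $z^*$ be the point of least norm in a nonempty listed region $R$. Since $R$ is convex,

$$\|z\|^2\ge\|z^*\|^2+\|z-z^*\|^2\qquad\text{for all }z\in R. \tag{3.3}$$

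The Frank–Wolfe method [11] reduces $\|z\|^2-\|z^*\|^2$ to $O(m/i)$ in $i$ linear optimizations. By (3.3), it therefore finds the point required by the base routine at polynomial cost.

The violation set of the solution $u$ of $S(Q)$ misses the ball of radius $2\bar\tau$ about $z^*$. By (2.1), every $z\in R\cap C_0(u)$ satisfies $\|z-z^*\|\ge\bar\tau$. Now (3.3) gives (3.2).

We have $\mu(Z_U)\le1$, while every nonempty set has $\mu$-value at least $(2N^2)^{-4m/\bar\tau^2}>\varepsilon_{L_0}$. By Lemma 3, the returned point $u$ satisfies $Z_U\cap C_{L_0}(u)=\emptyset$. By (2.1), this set contains $Z_U\cap\mathcal V(u)$. The counts follow from Lemma 3. *q.e.d*

The next lemma explains why a single chain of faces suffices. Put $\rho=\Gamma^{-6m-5}$.

**Lemma 5** *Let $R$ be a region of $\mathcal Z$ whose cuts have indices $k_i\le g$, and let $\hat G$ be the last face of* Chain$(R)$. *Then one of the following holds.*

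*(i) Every face $G'$ with $R_{G'}\neq\emptyset$ belongs to the chain.*

*(ii) Every such face belongs to the chain or is a proper face of $\hat G$, and $R_{\hat G}$ contains a ball of radius $\rho$ in $\operatorname{aff}\hat G$.*

**Proof** We show that, on each entry to Step 1, every face $G'$ with $R_{G'}\ne\emptyset$ is either already in the chain or a face of the current $G$. This holds at the start. If the procedure stops in Step 1, it gives (i).

Suppose that $d\ge1$. Let $G'$ be a proper face of $G$, and let $z\in R_{G'}$. Since $\operatorname{aff}G'\subset\operatorname{aff}G$, (2.1) gives

$$D_{Z_G}(z,u_i)\le D_{Z_{G'}}(z,u_i)<2^{-k_i}\tau_{d-1}=2^{-k_i-3}\tau_d .$$

Applying (2.1) with index $k_i+2$, we obtain

$$R_{G'}\subset Y\qquad\text{for every proper face }G'\text{ of }G. \tag{3.4}$$

In particular, a stop in Step 2 gives (i).

For a facet $E$ of $G$, let $s_E$ be the signed distance to $\operatorname{aff}E$ within $\operatorname{aff}G$, nonnegative on $G$. Then $s_E(z_G)\le\Gamma$, and

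$$Z_G=\{z\in\operatorname{aff}G:\ s_E(z)\ge\delta_ds_E(z_G)\text{ for all facets }E\}.$$

Suppose that the procedure stops in Step 3. By (G2), $G$ contains the ball of radius $2\Gamma\delta_d$ about $y$. Let $z\in\operatorname{aff}G$ be within $\rho$ of $y$. Since $\rho\le\Gamma\delta_d$, we have $s_E(z)\ge\Gamma\delta_d$ for all $E$, so $z\in Z_G$. Since $k_i\le g$, we also have $\rho\le2^{-k_i-2}\tau_d$. Using $y\in Y$,

$$D_{Z_G}(z,u_i)\le D_{Z_G}(y,u_i)+\rho<2^{-k_i-1}\tau_d .$$

Hence $z\in R_G$ by (2.1), and (ii) holds.

Otherwise Step 4 finds a facet $E$. A point within $2\Gamma^3\delta_d$ of $y$ violates its inequality, so $s_E(y)<2\Gamma^3\delta_d$. The function $s_E$ is nonnegative at the vertices of the spanning simplex of $Y$, and $y$ is their average. Consequently, for all $z\in Y$,

$$s_E(z)\le2(m+1)s_E(y)<4(m+1)\Gamma^3\delta_d\le\delta_{d-1}/\Gamma .$$

On the other hand, let $G'$ be a proper face of $G$ that is not contained in $E$. By (G3), every $z\in Z_{G'}$ satisfies

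$$s_E(z)\ge\delta_{\dim G'}\,s_E(z_{G'})\ge\delta_{d-1}/\Gamma .$$

Together with (3.4), this forces $R_{G'}=\emptyset$. The claim therefore remains true when $G$ is replaced by $E$. *q.e.d*

For a face $G$, let $\nu_G$ be the volume on $\operatorname{aff}G$, normalized so that a ball of radius $\rho$ has measure one. For a vertex it is the counting measure. Put

$$\beta=(\Gamma/\rho)^m,\qquad\Omega=\Gamma^2\beta=\Gamma^{6m^2+6m+2},\qquad \mu(R)=\sum_G\Omega^{\dim G}\,\nu_G(R_G). \tag{3.5}$$

By (G1), $\nu_G(Z_G)\le\beta$ for every face, and so $\mu(\mathcal Z)\le\Omega^{m+1}$.

**Lemma 6** *The base routine of the Main Algorithm satisfies (3.2) for the measure (3.5).*

**Proof** Fix a listed region $R$. Its cuts have indices less than $L_1\le g$, so Lemma 5 applies. In case (i), faces outside the chain contribute nothing to $\mu(R)$. In case (ii), put $d=\dim\hat G$. Then $\mu(R)\ge\Omega^d$, and faces outside the chain contribute at most

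$$\Gamma\beta\,\Omega^{d-1}=\Omega^d/\Gamma\le\frac{\mu(R)}{4N^2}. \tag{3.6}$$

Here we used $\Gamma\ge2^{10m}\ge4N^2$.

Now let $G$ be a face in the chain with $R_G\ne\emptyset$, and put $d=\dim G$. The set $B=\sigma(G-G)$ is symmetric. It lies in the ball of radius $\sigma\Gamma\le\delta_d/\Gamma$, and it contains the ball of radius $2\sigma/\Gamma\ge2\tau_d$. In particular, $U=R_G+B\subset G$, so $U$ is an admissible input to Shrink.

Write $p_U=p'+p''$ with $p'\in R_G$ and $p''\in B$. Put $R'=(1-\theta)R_G+\theta p'$, which is a subset of $R_G$. By the symmetry of $B$ and the bound $\theta\le\frac14$,

$$(1-\theta)U+\theta p_U\ \supset\ R'+(1-2\theta)B\ \supset\ R'+\tfrac12B .$$

By Lemma 4, $\mathcal V(u)$ misses this set. Hence $D_{Z_G}(z,u)\ge\tau_d$ for all $z\in R'$, and $C_0(u)$ misses $R'$ by (2.1). It follows that

$$\nu_G(R_G\cap C_0(u))\le\big(1-(1-\theta)^d\big)\nu_G(R_G)\le m\theta\,\nu_G(R_G)=\frac{\nu_G(R_G)}{4N^2}.$$

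Multiplying by $\Omega^d$, summing over the chain and adding (3.6) gives (3.2). *q.e.d*

**Theorem 2** *Let the standard assumptions hold, and let $N=\min\{n,m\}+3$. Then the Main Algorithm returns $(x,F^*)$, where $x$ is an exact solution of Problem $H$. It solves $b^{O(\log N)}$ subproblems, each with $|Q|\le b^{O(\log N)}$, and it uses $\mathrm{poly}(n)\,b^{O(\log N)}$ other operations. At least one of the subproblems has optimal value $F^*$.*

**Proof** Let $u=(x,t)$ be the returned trial point. The choice of $L_1$ gives $2^{2^{L_1}}\ge\Omega^{m+1}$. By Lemmas 3 and 6,

$$\mu(C_{L_1}(u))\le\varepsilon_{L_1}\Omega^{m+1}<1 .$$

A vertex of $\Lambda$ in $\mathcal V(u)$ would belong to $C_{L_1}(u)$ in its own piece, and would contribute one to this measure. So there is no such vertex, and $F(x)=t=F^*$.

The number $t$ is a convex combination of optimal values of subproblems, none of which exceeds $F^*$. One of them must therefore equal $F^*$.

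There are $N^{L_1}$ calls of Shrink. Each receives at most $(m+1)N^{L_1}$ polytopes, since a chain has at most $m+1$ faces. By Lemma 4, there are $N^{L_0+L_1}$ subproblems, each with $|Q|\le1+(m+1)^2N^{L_0+L_1}$. By the Remark, the work for each region is polynomial. Each Radon point costs a polynomial in $n$ and $m$. Finally, $N^{L_0+L_1}=N^{O(\log b)}=b^{O(\log N)}$. *q.e.d*

**Corollary** *Let $\Lambda$ satisfy* (A2), *let $n\ge1$, and let $A\in\mathbb R^{n\times m}$, $a\in\mathbb R^n$ and $p\in\mathbb R^m$ be arbitrary. The problem*

$$\text{maximize}\quad p^T\lambda\qquad\text{subject to}\quad A\lambda\le a,\quad\lambda\in\Lambda \tag{3.7}$$

*can be solved, or shown to be infeasible, with $\mathrm{poly}(n)\,b^{O(\log N)}$ operations and $b^{O(\log N)}$ explicit linear programs. Each of these has $O(n)+b^{O(\log N)}$ variables and constraints.*

**Proof** First apply Theorem 2 with $X$ the unit simplex, $f(x)=a^Tx$ and $c(x)=-A^Tx$. All the subproblems are linear programs. By duality, $F^*=\max_{\lambda\in\Lambda}\min_i(a-A\lambda)_i$, so (3.7) is infeasible exactly when $F^*<0$. Otherwise, a subproblem $S(Q_0)$ with value $F^*$ gives a set $Q_0$ whose convex hull contains a feasible point of (3.7).

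Next take $X=\mathbb R^n_+$, $f(x)=a^Tx$ and $c(x)=p-A^Tx$, and add $Q_0$ to every set $Q$. Each subproblem is the dual of (3.7) restricted to $\operatorname{conv}Q$, so it has a solution. Moreover, $F^*$ is the optimal value of (3.7). The proof of Theorem 2 still applies, because the solver still returns a trial point whose violation set misses the requested points. The dual of a subproblem with value $F^*$ gives a solution of (3.7). *q.e.d*

## 4 Conclusion

In the convex case, a polyhedral measure of violation can be minimized exactly through smooth subproblems with one additional variable. The number of subproblems does not depend on the conditioning of the constraints. It is $O(m\log m)$ for the measure considered by Chin, and quasi-polynomial for every rational polyhedral measure given by an oracle.

Suppose that the explicit programs in the Corollary are passed to a strongly polynomial method, such as the one announced in [21]. Then (3.7) is solved in $\mathrm{poly}(n)\,b^{O(\log N)}$ operations in total, in expectation if that method is randomized. For a 0/1 polytope, such as the matching polytope, this is $\mathrm{poly}(n)\,m^{O(\log N)}$ with any number of real side constraints. None of the proofs above relies on [21].

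The results have limits. The subproblems are assumed to be solved exactly, and the constants in the Main Algorithm are far too large for practical use. For nonconvex systems (1.1), the theorems apply to the convex subproblems of a restoration phase, and not to the system itself. We have not obtained a polynomial bound for general $\Lambda$ when $n$ grows. The only superpolynomial cost is the $N$-fold branching in Amplify, and whether it can be avoided remains open.
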